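\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dg}{\mathsf{dg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}

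\title{Multi-Branch Neural Networks with Zero Duality Gap Can Be Far from Convex: A Tight Bound on the Number of Branches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The duality gap of a neural network that averages $I$ branches vanishes as $I$ grows, whatever the data. This is commonly taken to mean that such networks are nearly convex. We show that this conclusion is false, and we find how many branches are needed. Our measure of non-convexity is the \emph{descent gap}: the amount by which the loss must be allowed to rise if all initializations are to be moved continuously to near-optimal points. For every large $I$, we construct data on which a \emph{one-hidden-layer ReLU network} with $I$ norm-bounded neurons has descent gap at least a constant independent of $I$. This holds for hinge, squared and logistic losses. The risk therefore stays a constant distance from every convex function under \emph{every} change of coordinates, although its duality gap and all its mode-connectivity barriers tend to zero. For the hinge loss the duality gap is exactly zero. Conversely, a continuous form of the Shapley--Folkman lemma bounds the descent gap on $n$ samples by $O(n/I)$, for \emph{arbitrary branch architectures} and \emph{arbitrary convex Lipschitz losses}. For the hinge loss the bounds match, and the worst-case descent gap is $\Theta(\min\{1,n/I\})$. The lower bound rests on a parity argument of Borsuk--Ulam type.
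\end{abstract}

\section{Introduction}

Wide networks, and networks made of many parallel branches, appear to have simpler loss surfaces than narrow ones. Zhang, Shao and Salakhutdinov~\cite{zss} proposed an explanation through duality. For an average of $I$ arbitrary sub-networks they bounded the normalized duality gap by $2/I$, for every data distribution, and they argued that the problem approaches a convex one as $I$ grows. Their theorem concerns a hinge loss whose margin parameter exceeds every attainable margin, so that the loss is affine in the network output. They left general losses open.

Much later evidence supports their thesis. For convex losses, the gap to the convexified problem vanishes at a rate that does not depend on the data~\cite{pisier,bonnans}. Suitably regularized parallel networks have no duality gap at all once they have enough branches~\cite{wep}. The barriers between solutions of wide networks vanish as well~\cite{fb,kuditipudi,sm}. However, the duality gap compares two numbers, and a barrier concerns two points. A convex function has a much stronger property: all points can descend to the optimum together, continuously in the starting point. We ask how many branches give a network this property up to a small error. The answer is that \emph{in the worst case the number of branches must be proportional to the number of samples, and this many suffice.}

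\medskip
\noindent\textbf{Our Contributions.}
First, we prove a lower bound for one-hidden-layer ReLU networks with both layers trainable (Theorem~\ref{thm:lower}). No number of neurons makes the risk nearly convex for all data, even after an arbitrary reparametrization. For the hinge loss, the bound applies as soon as the margin parameter drops below the range assumed in~\cite{zss}. So that assumption marks the exact limit of data-independent convexification for these networks.

Second, we prove a matching upper bound for the whole multi-branch model of~\cite{zss}, with any convex Lipschitz loss (Theorem~\ref{thm:upper}). It controls the topology of sublevel sets in all dimensions at once.

Together the two results give the worst-case rate $\Theta(\min\{1,n/I\})$ for the hinge loss. For ReLU networks with $\ell_1$-bounded weights on $d$ inputs, they show that the required width is $\Theta(\min\{n,\log d\})$ (Corollary~\ref{cor:tight}).

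\medskip
\noindent\textbf{Notation.}
We write $[I]=\{1,\dots,I\}$ and $z_+=\max\{z,0\}$, applied entrywise to vectors. The all-ones vector is $\one$, the Euclidean norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Bold capitals denote matrices. The unit sphere of $\R^D$ is $S^{D-1}$, and that of a subspace $E$ is $S(E)$. We do not optimize constants.

\section{Non-Convexity of Wide ReLU Networks}

We begin with the lower bound, which holds when each branch is a single neuron.

\medskip
\noindent\textbf{Network Setup.}
For inputs $x\in[-1,1]^d$, consider
\begin{equation}\label{eq:relu}
f(w;x)=\frac1I\sum_{i=1}^I a_i\ip{v_i}{x}_+,\qquad |a_i|\le1,\quad \|v_i\|_1\le1 .
\end{equation}
The parameter $w=(a_i,v_i)_{i\in[I]}$ ranges over a compact convex set $\cW$. Given a distribution $\cP$ with labels $y\in\{\pm1\}$ and a loss $\ell(z,y)$ convex in $z$, the risk is $L(w)=\E_{\cP}\,\ell(f(w;x),y)$. By a problem with $n$ samples we mean that $\cP$ is supported on at most $n$ points. The $\tau$-hinge loss is $(1-yz/\tau)_+$.

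In the \emph{convexified problem}, each branch is replaced by an arbitrary mixture of its possible outputs. We call the difference between $\min L$ and the value of that problem the \emph{duality gap}.

\medskip
\noindent\textbf{Descent Gap.}
To assess the entire loss surface we use the following quantity.

\begin{definition}
Let $L$ be continuous on a compact set $\cW$. The \emph{descent gap} $\dg(L)$ is the infimum of all $\epsilon\ge0$ for which some continuous $H:\cW\times[0,1]\to\cW$ satisfies, for all $w$ and $s$,
\[
H(w,0)=w,\qquad L(H(w,s))\le L(w)+\epsilon,\qquad L(H(w,1))\le\min L+\epsilon .
\]
\end{definition}

The map $H$ is an idealized training procedure. It may use full knowledge of $L$ and unlimited computation, but it must be continuous.

\begin{proposition}\label{prop:meaning}
Let $\cW$ be compact and convex, and let $L$ be continuous.
\begin{enumerate}
\item[(a)] If $\Psi$ is a homeomorphism of $\cW$ onto a convex set and $g$ is continuous and convex on that set, then $\|L-g\circ\Psi\|_\infty\ge\dg(L)/2$.
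\item[(b)] Every $C^2$ function $L'$ with $\|L-L'\|_\infty\le\epsilon$ has a constrained stationary point of value at least $\min L'+\dg(L)-2\epsilon$.
\item[(c)] If $\epsilon>\dg(L)$, every nonempty set $\{L\le t\}$ can be contracted to a point inside $\{L\le t+\epsilon\}$.
\end{enumerate}
\end{proposition}

Our main result is the following.

\begin{theorem}\label{thm:lower}
Consider the network~\eqref{eq:relu}.
\begin{enumerate}
\item[(i)] Let $\ell$ be the $\tau$-hinge loss with $0<\tau<1$. There are an absolute constant $C$ and a constant $c_\tau>0$ such that, whenever $\min\{I,n,\log d\}\ge C$, some problem with $n$ samples has zero duality gap and
\[
\dg(L)\ \ge\ c_\tau\,\frac{\min\{I,\,n,\,\log d\}}{I}.
\]
\item[(ii)] Let $\ell(\cdot,1)$ be convex and $C^2$ on $[-1,1]$, with negative derivative at $0$ and positive second derivative at some $z_0\in(0,1)$. There are $c,C>0$, depending only on $\ell$, such that whenever $I\ge C$ and $\min\{n,\log d\}\ge CI$, some problem with $n$ samples has $\dg(L)\ge c$.
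\end{enumerate}
\end{theorem}

Part (ii) covers the squared, logistic and exponential losses. In both parts, $O(I)$ samples can force a descent gap that does not shrink with $I$. By Proposition~\ref{prop:meaning}, no change of coordinates then makes the risk nearly convex. Moreover, every smooth function uniformly close to the risk has a stationary point that is suboptimal by a constant.

The exponentially large input dimension is necessary under an $\ell_1$ constraint (Corollary~\ref{cor:tight}). If $v_i$ may instead be constrained to a general polytope, as~\cite{zss} permits, the same lower bounds hold with $d=n$ and without the $\log d$ term (Appendix~\ref{app:lower}).

The usual measures of non-convexity do not detect this phenomenon. We record the relevant facts, which are known in various forms.

\begin{proposition}\label{prop:usual}
Let $\ell$ be convex and $G$-Lipschitz on $[-1,1]$. For every $\cP$, the duality gap of~\eqref{eq:relu} is at most $G/\sqrt I$. Any $w,w'\in\cW$ are joined by a path on which $L\le\max\{L(w),L(w')\}+4G/\sqrt I$.
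\end{proposition}

Thus each single point has an almost harmless path to the optimum. Theorem~\ref{thm:lower} says that these paths cannot be chosen consistently.

\medskip
\noindent\textbf{Related Works.}
Duality gaps of sums were estimated by Aubin and Ekeland~\cite{ae}, and more recently in~\cite{kca,bonnans}. Wang, Ergen and Pilanci~\cite{wep} proved strong duality for parallel networks with a modified regularizer. Freeman and Bruna~\cite{fb} studied the asymptotic connectivity of sublevel sets, and further results on paths and barriers appear in~\cite{vbb,kuditipudi,sm,baturin}. Convexity up to a change of variables is the notion of hidden convexity in~\cite{fhh}.

On the negative side, Safran and Shamir~\cite{ss} found spurious local minima in ReLU networks. The closest result in spirit is due to Nguyen~\cite{nguyen}. With unbounded weights and suitable activations, width $n+1$ makes sublevel sets connected, while width $n$ need not. For the bounded model~\eqref{eq:relu}, Proposition~\ref{prop:usual} shows that obstacles of these two kinds have height $O(I^{-1/2})$, so they cannot yield Theorem~\ref{thm:lower}. We know of no earlier lower bound for bounded multi-branch networks that survives reparametrization and stays constant as the width grows.

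\section{Descent Gap of Multi-Branch Neural Networks}

We now show that a number of branches proportional to the number of samples always suffices.

\medskip
\noindent\textbf{Network Setup.}
As in~\cite{zss}, let $f(w;x)=\frac1I\sum_i f_i(w_i;x)$, where $w_i$ lies in a compact convex set $\cW_i$ and $f_i$ is bounded and continuous in $w_i$. The branches may differ in architecture, depth and activation. Let $\ell(\cdot,y)$ be convex and $G$-Lipschitz on an interval containing all branch outputs, and let $h_i$ be continuous regularizers. Put
\begin{align*}
L(w)&=\E_\cP\,\ell(f(w;x),y)+\frac1I\sum_{i=1}^I h_i(w_i),\\
\Delta&=\max_{i\in[I]}\ \sup_{w_i,w_i'\in\cW_i}\Big\{G\,\E_\cP|f_i(w_i;x)-f_i(w_i';x)|+|h_i(w_i)-h_i(w_i')|\Big\}.
\end{align*}
The normalization $\Delta$ measures the range of a single branch.

\begin{theorem}\label{thm:upper}
For every problem with $n$ samples,
\[
\dg(L)\le\frac{(n+2)\,\Delta}{I}.
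\]
If $\ell(\cdot,y)$ is affine on the interval above, then $\dg(L)\le2\Delta/I$ for every $\cP$.
\end{theorem}

The second statement is the landscape counterpart of the bound in~\cite{zss}. For the network~\eqref{eq:relu} it applies to the $\tau$-hinge loss when $\tau\ge1$. Theorem~\ref{thm:lower} applies to every $\tau<1$.

\begin{corollary}\label{cor:tight}
Fix a Lipschitz loss covered by Theorem~\ref{thm:lower}. Let $\dg^*(I,n,d)$ be the supremum of the descent gap of~\eqref{eq:relu} over problems with $n$ samples, where $n=\infty$ allows every distribution. Then $\dg^*=O(\min\{n/I,(\log(2d)/I)^{1/3}\})$. For $n$ and $d$ larger than a constant, it follows that:
\begin{enumerate}
\item[(a)] For the $\tau$-hinge loss, $I\ge C$ and $\log d\ge n$, we have $\dg^*=\Theta(\min\{1,n/I\})$.
\item[(b)] For each sufficiently small fixed $\epsilon>0$, the least width from which on $\dg^*\le\epsilon$ is $\Theta(\min\{n,\log d\})$.
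\end{enumerate}
\end{corollary}

\medskip
\noindent\textbf{Implications for Architecture Designs.}
Adding branches simplifies the loss surface on two scales. A number of branches that depends only on the accuracy closes the duality gap and removes deep local minima. Removing the remaining obstructions takes, in the worst case, a number that grows with the data.

\medskip
\noindent\textbf{Related Works.}
The Shapley--Folkman lemma~\cite{starr} rounds one point of a convexified sum. Our proof rounds all points continuously. It uses the continuous choice of basic solutions of a linear system, which goes back to Walkup and Wets~\cite{ww}. Fryszkowski's selection theorem~\cite{frysz} is an analogue for a continuum of summands. Bucarelli et al.~\cite{bucarelli} bounded the number of topological features of sublevel sets. Theorem~\ref{thm:upper} and Proposition~\ref{prop:meaning}(c) instead bound the range of loss values over which any such feature persists.

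\section{Our Techniques and Proof Sketches}

Theorem~\ref{thm:lower} uses techniques (a)--(d), and Theorem~\ref{thm:upper} uses technique (e).

\medskip
\noindent\textbf{(a) A Tree of Neuron States.}
Each neuron moves on a star-shaped tree, with one spoke for each direction in a net of $S^{D-1}$. Along any spoke it emits every matrix $\theta\theta^\top$ of the net in turn. At the tip of spoke $\zeta$ it emits a large negative multiple of $\zeta\zeta^\top$. The loss is the norm of the average emission. In the critical configurations, nearly all neurons emit $\xi\xi^\top$, while $D$ neurons at the tips $\pm\xi$ cancel a quarter of it. The loss there is about $3/4$.

\medskip
\noindent\textbf{(b) Twisted Walls.}
For each direction $\xi$ we separate the tips $\xi$ and $-\xi$ by a wall, which cuts the spokes where they emit roughly $\xi\xi^\top$. If all neurons lie on this wall, the loss is about $1$. The two sides of the wall are exchanged when $\xi$ travels to $-\xi$. The walls cannot all be exact for every $\xi$, but a staggered rounding makes all but $D-1$ of them exact.

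\medskip
\noindent\textbf{(c) Parity.}
We write down a square system of equations whose solutions are critical configurations. A descent homotopy with a small rise never brings all neurons onto a wall, and so it preserves the parity of the number of solutions. At the end of the homotopy there are none. At the start, the system deforms to one with exactly one solution.

\medskip
\noindent\textbf{(d) Realization by Data.}
We index the input coordinates by the vertices of the tree, so that a weight vector in the simplex is a distribution on vertices. On nonnegative inputs a ReLU is linear, and such inputs measure the average emission. On inputs with mixed signs, the gap in Jensen's inequality penalizes distributions that leave the tree. Only $O(D)$ inputs of each kind are needed.

\medskip
\noindent\textbf{(e) Continuous Shapley--Folkman Lemma.}
We absorb the branches one at a time into a canonical configuration with the same total output. This configuration depends continuously on the total, and at most $n+1$ of its branches are inexact. When all branches have been absorbed, the total moves along a straight line to the optimum.

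\section{Conclusions}

A vanishing duality gap does not make a multi-branch network nearly convex, even when all barriers vanish too. For the hinge loss, the worst-case descent gap is of order $\min\{1,n/I\}$. Our lower bound concerns adversarial data and all initializations at once. It does not imply that gradient descent from a random start fails. Two questions remain open. One is the exact population rate for~\eqref{eq:relu}, which for the hinge loss lies between $\log d/I$ and $(\log d/I)^{1/3}$. The other is whether the obstruction occurs for Gaussian inputs with Euclidean weight bounds.

\appendix

\section{Proof of Theorem~\ref{thm:lower}: Non-Convexity of Wide ReLU Networks}\label{app:lower}

Throughout this appendix,
\[
\eta=10^{-5},\qquad\delta=10^{-8},\qquad D\ge2,\qquad I\ge10^8D .
\]

\medskip
\noindent\textbf{Technique (a): A Tree of Neuron States.}
Let $\cN=\{\pm\theta_1,\dots,\pm\theta_J\}$ be a maximal symmetric subset of $S^{D-1}$ with pairwise distances at least $\delta$. Every unit vector is within $\delta$ of $\cN$, and $2J\le(3/\delta)^D$. Put $T=2J+1$.

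The vertex set $\cV$ consists of a root $o$ of depth $0$ and the pairs $(t,\zeta)\in[T]\times\cN$. We call $t$ the depth and $\zeta$ the spoke. Vertices of depth $T$ are \emph{tips}. Note that $\log|\cV|=O(D)$. Define
\[
\A(m)=\begin{cases}\theta_j\theta_j^\top&\text{if $m$ has depth $2j-1$ or $2j$, }j\in[J],\\0&\text{otherwise,}\end{cases}
\qquad
\N(m)=\begin{cases}\zeta\zeta^\top&\text{if }m=(T,\zeta),\\0&\text{otherwise.}\end{cases}
\]
For vertices $m,m'$ with depths $t,t'$ and spokes $\zeta,\zeta'$, let
\[
\rho(m,m')=1\{|t-t'|\ge2\}+\|\zeta-\zeta'\|,
\]
where the second term is omitted if either vertex is the root. Every nonzero value of $\rho$ is at least $\delta$.

Let $\cS$ be the simplex of probability distributions on $\cV$. For $\nu\in\cS$, let $\A(\nu)$ and $\N(\nu)$ be the expectations under $\nu$, and let $\rho(\nu)=\E\rho(m,m')$ for independent $m,m'\sim\nu$. For $\mu=(\mu_1,\dots,\mu_I)\in\cS^I$ put
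\begin{gather*}
\bar\A(\mu)=\frac1I\sum_i\A(\mu_i),\qquad
\X(\mu)=\bar\A(\mu)-\frac1{4D}\sum_i\N(\mu_i),\\
\beta(\mu)=\frac1D\sum_i\tr\N(\mu_i),\qquad
\gamma(\mu)=\frac1{\delta D}\sum_i\rho(\mu_i).
\end{gather*}
The matrix $\bar\A$ is positive semidefinite with trace at most $1$.

The next lemma is a symmetric version of the staggered covers of Kolmogorov and Ostrand~\cite{ostrand}.

\begin{lemma}\label{lem:round}
There are probability distributions $\pi_i(\xi;\cdot)$ on $\cN$, $i\in[I]$, continuous in $\xi\in S^{D-1}$, with the following properties. They satisfy $\pi_i(-\xi;-\theta)=\pi_i(\xi;\theta)$ and are supported within distance $2\delta$ of $\xi$. For each $\xi$, all but at most $D-1$ of them are point masses.
\end{lemma}

\begin{proof}
Subdivide the boundary of the cross-polytope barycentrically, at least once, until the radial projections of its simplices have diameter at most $\delta$. Color each vertex by one plus the dimension of the face whose barycenter it is in the last subdivision. The colors lie in $[D]$, are distinct within each simplex, and agree on antipodal vertices. Assign to each vertex a point of $\cN$ within distance $\delta$, with opposite points for antipodal vertices.

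Given $\xi$, cut $[0,1]$ into $D$ consecutive intervals whose lengths are the barycentric coordinates of $\xi$, in order of color. Label each interval with the net point of the corresponding vertex. Let $\pi_i(\xi;\cdot)$ be the law of the label of a uniform point of $[(i-1)/I,i/I]$. This is continuous in $\xi$, since a label changes only when its interval has length zero. There are $D-1$ cut points, which gives the last claim.
\end{proof}

We now define a \emph{test family} of configurations. Let
\[
E=\Big\{u\in\R^I:\ \sum_{i=1}^I i^ku_i=0\text{ for }k=0,\dots,D-2\Big\}.
\]
Any $D-1$ columns of this Vandermonde system are independent. Hence $\dim E=I-D+1$, every nonzero $u\in E$ has at least $D$ nonzero entries, and $E\cap(\R^D\times\{0\})$ is a line. By compactness there is $\Lambda$ such that every $u\in S(E)$ has at least $D$ entries with $\Lambda|u_i|\ge T$. Put
\[
b_i=\min\{1,(\Lambda|u_i|-2J)_+\},\qquad
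p_i(u)=\sgn(u_i)\Big(\min\{\Lambda|u_i|,2J\}+\frac{Db_i}{\sum_kb_k}\Big).
\]
Since $\sum_kb_k\ge D$, the map $p:S(E)\to[-T,T]^I$ is well defined, continuous and odd. It satisfies $\sum_i(|p_i|-2J)_+=D$.

For $t\in[-T,T]$ and $\theta\in\cN$, let $e(t,\theta)\in\cS$ be the point at depth $|t|$ on the spoke $\sgn(t)\theta$, interpolated linearly between consecutive vertices. The test family is
\[
\mu_i(\xi,u)=\sum_{\theta\in\cN}\pi_i(\xi;\theta)\,e(p_i(u),\theta),\qquad(\xi,u)\in S^{D-1}\times S(E).
\]
It is continuous, and $\mu(-\xi,-u)=\mu(\xi,u)$. Any two vertices in the support of $\mu_i(\xi,u)$ have $\rho\le4\delta$, and they have $\rho=0$ when $\pi_i(\xi;\cdot)$ is a point mass. Also $\|\theta\theta^\top-\xi\xi^\top\|_F\le4\delta$ on the support of $\pi_i(\xi;\cdot)$. So on the test family
\begin{equation}\label{eq:family}
\beta=1,\qquad\gamma\le4,\qquad\big\|\X-\big(\bar\A-\tfrac14\xi\xi^\top\big)\big\|_F\le\delta .
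\end{equation}

\medskip
\noindent\textbf{Technique (b): Twisted Walls.}
Define $s_{\theta_j}(m)=-1$ if $m=(t,\zeta)$ with $t\ge2j$ and $\ip{\zeta}{\theta_j}<0$, and $s_{\theta_j}(m)=1$ otherwise. Put $s_{-\theta_j}=-s_{\theta_j}$. For $t\ge2J$ we then have $s_\theta(t,\zeta)=\sgn\ip{\zeta}{\theta}$ whenever this inner product is nonzero. For $\mu\in\cS^I$ and $\xi'\in S^{D-1}$, define $\chi(\mu,\xi')\in[-1,1]^I$ by
\[
\chi_i(\mu,\xi')=\sum_{\theta\in\cN}\pi_i(\xi';\theta)\,\E_{m\sim\mu_i}s_\theta(m).
\]
This map is continuous, and it is odd in $\xi'$. For each $u$ some index $i$ has $|p_i(u)|\ge2J$, and for such an index
\begin{equation}\label{eq:sign}
\chi_i(\mu(\xi,u),\xi')=\sgn(u_i)\sgn\ip{\xi}{\xi'}\qquad\text{whenever }|\ip{\xi}{\xi'}|>4\delta .
\end{equation}

\begin{lemma}\label{lem:wall}
Let $\mu\in\cS^I$ satisfy $\beta+\gamma\le1/\eta$, and suppose that $\chi_i(\mu,\xi')=0$ for all $i>D$. Then $\xi'^\top\bar\A\xi'\ge0.99$ and $\|\X\|_F\ge0.73$. If $\chi_i(\mu,\xi')=0$ for all $i$, then $\|\X\|_F\ge0.98$.
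\end{lemma}

\begin{proof}
Fix an index with $\chi_i=0$. We first show that
\begin{equation}\label{eq:tips}
\xi'^\top\N(\mu_i)\xi'\le2\delta\tr\N(\mu_i)+2\rho(\mu_i).
\end{equation}
The function $\bar s=\sum_\theta\pi_i(\xi';\theta)s_\theta$ takes values in $[-1,1]$ and has mean zero under $\mu_i$. So $\{\bar s<1\}$ has mass at least $1/2$. A vertex $m'$ in this set has depth at most $T-2$, or has a spoke with $\ip{\zeta'}{\xi'}\le2\delta$. In either case $\rho(m,m')\ge\ip{\zeta}{\xi'}-2\delta$ for every tip $m=(T,\zeta)$. Arguing in the same way with $\{\bar s>-1\}$, we obtain
\[
\ip{\zeta}{\xi'}^2\le|\ip{\zeta}{\xi'}|\le2\delta+2\,\E_{m'\sim\mu_i}\rho(m,m').
\]
Summing over the tips with weights $\mu_i(m)$ gives~\eqref{eq:tips}.

Suppose in addition that $\pi_i(\xi';\cdot)$ is the point mass at $\theta_j$ or at $-\theta_j$. We show that
\begin{equation}\label{eq:aligned}
\xi'^\top\A(\mu_i)\xi'\ge1-4\delta^2-2\rho(\mu_i)/\delta .
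\end{equation}
Each set $\{s_{\theta_j}=\pm1\}$ has mass $1/2$. Draw $m$ and $m'$ independently from $\mu_i$, conditioned on the signs $+1$ and $-1$ respectively. Then $\E\rho(m,m')\le2\rho(\mu_i)$, so $\rho(m,m')=0$ with probability at least $1-2\rho(\mu_i)/\delta$. The vertex $m'$ has depth at least $2$. So in that event $m$ and $m'$ are neighbors on one spoke. Their signs differ, which forces the depths $2j-1$ and $2j$, and hence $\A(m)=\A(m')=\theta_j\theta_j^\top$. Now~\eqref{eq:aligned} follows from $\A(\mu_i)=\frac12\E[\A(m)+\A(m')]$ and $\ip{\theta_j}{\xi'}^2\ge1-4\delta^2$.

By Lemma~\ref{lem:round}, inequality~\eqref{eq:aligned} applies to at least $I-2D$ indices. The other $\A(\mu_i)$ are positive semidefinite. Therefore
\[
\xi'^\top\bar\A\xi'\ge1-\frac{2D}I-4\delta^2-\frac{2\gamma D}I\ge0.99 .
\]
By~\eqref{eq:tips}, the indices with $\chi_i=0$ contribute at most $\delta(\beta+\gamma)/2\le0.001$ to $\frac1{4D}\sum_i\xi'^\top\N(\mu_i)\xi'$. There are at most $D$ other indices, and they contribute at most $1/4$. Both bounds now follow from $\|\X\|_F\ge\xi'^\top\X\xi'$.
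\end{proof}

\medskip
\noindent\textbf{Technique (c): Parity.}
We use the mod $2$ intersection number with the zero section (see~\cite[Chapter~5]{hirsch}). Consider a rank-$k$ vector bundle over a smooth $k$-manifold without boundary. A continuous section with compact zero set has a \emph{parity}, namely the number of zeros, mod $2$, of a close smooth transverse approximation. It has four standard properties.
\begin{itemize}
\item It is unchanged by a homotopy whose total zero set is compact.
\item It is unchanged by restriction to an open set containing the zeros.
\item It is $0$ if there are no zeros.
\item It is $1$ for a smooth section with exactly one zero, if that zero is nondegenerate.
\end{itemize}

\begin{lemma}\label{lem:parity}
Let $q\in\{1,2\}$, and let $F:\cS^I\to\R$ be continuous with $\min F\le0.01$. Suppose that
\begin{align}
F&\ge\|\X\|_F^q+\eta(\beta+\gamma)-0.01&&\text{on }\cS^I,\label{eq:Flow}\\
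F&\le\|\X\|_F^q+0.01&&\text{on the test family.}\label{eq:Fup}
\end{align}
Then $\dg(F)\ge0.01$.
\end{lemma}

\begin{proof}
Suppose that $H$ is a homotopy as in the definition of $\dg(F)$, with $\epsilon=0.01$.

Let $\cM$ be the quotient of $S^{D-1}\times S(E)\times S^{D-1}\times(0,\infty)$ by the free action of the group generated by
\[
\iota_1(\xi,u,\xi',r)=(-\xi,-u,\xi',r),\qquad\iota_2(\xi,u,\xi',r)=(\xi,u,-\xi',r).
\]
It is a manifold of dimension $I+D-1$. Let $\B$ be a function with values in symmetric $D\times D$ matrices that is invariant under $\iota_1$ and $\iota_2$. Let $\psi$ be an $\R^I$-valued function that is invariant under $\iota_1$ and odd under $\iota_2$. Put
\[
\mathsf S[\B,\psi]=\Big(\B\xi-(\xi^\top\B\xi)\xi,\ \ \psi-r\,(\xi',0)\Big)\in\xi^\perp\oplus\R^I .
\]
The first component changes sign under $\iota_1$ only, and the second under $\iota_2$ only. So all these maps are sections of one vector bundle of rank $I+D-1$ over $\cM$. At a zero, $\xi$ is an eigenvector of $\B$, we have $\psi_i=0$ for $i>D$, and $r=\|\psi\|$.

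Write $\mu=\mu(\xi,u)$, $\bar\A=\bar\A(\mu)$ and $\lambda=\xi^\top\bar\A\xi$. We compute in two ways the parity of $\mathsf S_0=\mathsf S[\bar\A,\chi(\mu,\xi')]$ on the open set $U=\{\lambda>1/2\}$.

\smallskip
\emph{Step 1: the parity is $0$.}
Put $\mu^s=H(\mu,s)$, and consider the homotopy $\mathsf S[\bar\A,\chi(\mu^s,\xi')]$ on $U$. Its first component does not depend on $s$. Take a zero, allowing $r=0$ for the moment. Since $\lambda>1/2$ is an eigenvalue of $\bar\A$, it is the largest one, and $\|\bar\A\|_F^2\le\lambda\tr\bar\A\le\lambda$. By~\eqref{eq:family},
\begin{equation}\label{eq:level}
\|\X(\mu)\|_F\le\sqrt{\lambda/2+1/16}+\delta\le3/4+\delta .
\end{equation}
By~\eqref{eq:Flow}, \eqref{eq:Fup} and the choice of $H$,
\begin{equation}\label{eq:rise}
\|\X(\mu^s)\|_F^q+\eta\big(\beta(\mu^s)+\gamma(\mu^s)\big)\le\|\X(\mu)\|_F^q+0.03<0.79 .
\end{equation}
So Lemma~\ref{lem:wall} applies to $\mu^s$. It excludes $r=0$, because $0.98^q>0.79$. It also gives $\|\X(\mu^s)\|_F\ge0.73$. Then $\|\X(\mu)\|_F\ge0.7$ by~\eqref{eq:rise}, and $\lambda\ge0.8$ by~\eqref{eq:level}.

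The solutions with $\lambda\ge0.8$ and $r\ge0$ form a compact set, and none of them has $r=0$. Hence the homotopy has a compact zero set in $U\times[0,1]$. At $s=1$ we have $F(\mu^1)\le0.02$, so $\|\X(\mu^1)\|_F^q\le0.03$ and there are no zeros. Thus the parity is $0$.

\smallskip
\emph{Step 2: replacing $\bar\A$ by $\xi'\xi'^\top$.}
Let $\B_s=(1-s)\bar\A+s\,\xi'\xi'^\top$, and take any zero of $\mathsf S[\B_s,\chi(\mu,\xi')]$ in $\cM$. By~\eqref{eq:family} and Lemma~\ref{lem:wall}, $\xi'^\top\B_s\xi'\ge0.99$. Let $\lambda_s$ be the eigenvalue of $\B_s$ at $\xi$, and let $\alpha=\ip{\xi}{\xi'}^2$. As $\B_s$ is positive semidefinite with trace at most $1$, we have $0.99\le\lambda_s\alpha+(1-\lambda_s)(1-\alpha)$. Equivalently,
\begin{equation}\label{eq:angle}
(2\lambda_s-1)(2\alpha-1)\ge0.98 .
\end{equation}
For $s=0$, this shows that $\mathsf S_0$ has the same zeros in $U$ as in $U'=\{\alpha>1/2\}$. So we may compute its parity on $U'$. For every $s$, the zeros in $U'$ have $\alpha\ge0.99$ by~\eqref{eq:angle}, and $1\le r\le\sqrt I$ by~\eqref{eq:sign}. They form a compact set. Hence the parity equals that of $\mathsf S[\xi'\xi'^\top,\chi(\mu,\xi')]$ on $U'$.

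\smallskip
\emph{Step 3: the parity is $1$.}
On $U'$, the first component now vanishes exactly when $\xi'=\pm\xi$. Replace $\chi$ by
\[
\psi_s=(1-s)\chi(\mu,\xi')+s\sgn\ip{\xi}{\xi'}\,u .
\]
By~\eqref{eq:sign}, $\psi_s\ne0$ when $\xi'=\pm\xi$, so the total zero set is again compact. At $s=1$, choose representatives with $\ip{\xi}{\xi'}>0$. The equations become
\[
\xi'=\xi,\qquad u=r\,(\xi,0).
\]
Since $E\cap(\R^D\times\{0\})$ is a line, there is exactly one solution in $\cM$, and it has $r=1$.

The linearized equations there are $\dot\xi'=\dot\xi$ and $\dot u=(\dot r\xi+\dot\xi,0)$, where $\dot\xi\perp\xi$, $\dot u\in E$ and $\dot u\perp u$. They place $\dot u$ on the line through $u$, so $\dot u=0$. Then $\dot r=0$ and $\dot\xi=\dot\xi'=0$. The zero is nondegenerate and the parity is $1$, which contradicts Step 1.
\end{proof}

\medskip
\noindent\textbf{Technique (d): Realization by Data.}
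We need two families of probes. The first estimates $\gamma$. For $h\in\{-1,0,1\}^\cV$ and $\nu\in\cS$, let
\[
j_h(\nu)=\ip{\nu}{h_+}-\ip{\nu}{h}_+=\min\{\nu(h=1),\,\nu(h=-1)\}.
\]

\begin{lemma}\label{lem:hash}
There is a multiset $\cH\subset\{-1,0,1\}^\cV$ of size $O(D)$ such that $\Gamma(\mu)=\frac1{\delta D}\sum_i\E_{h\in\cH}\,j_h(\mu_i)$ satisfies $\Gamma\ge\gamma/48$ on $\cS^I$ and $\Gamma\le4$ on the test family.
\end{lemma}

\begin{proof}
Draw $h$ in one of two ways, each with probability $1/2$.

In the first way, choose a uniform residue mod $3$ and put $h=0$ at all depths with that residue. Give each maximal run of the remaining depths an independent uniform sign, common to all spokes. If $|t-t'|\le1$, then $h(m)h(m')\ne-1$. If $|t-t'|\ge2$, some depth strictly between $t$ and $t'$ has a residue different from both, so $h(m)h(m')=-1$ with probability at least $1/6$.

In the second way, put $h(o)=0$ and $h(t,\zeta)=\sgn\ip{g}{\zeta}$ for a standard Gaussian vector $g$, as in~\cite{gw}. Two spokes get opposite signs with probability $\angle(\zeta,\zeta')/\pi$. This lies between $\|\zeta-\zeta'\|/\pi$ and $\|\zeta-\zeta'\|/2$.

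Overall, $\Pr[h(m)h(m')=-1]\in[\rho/12,\rho/2]$, where $\rho=\rho(m,m')$ is zero or at least $\delta$. By Chernoff's bound and a union bound, there is a sample $\cH$ of size $O(\delta^{-1}\log|\cV|)=O(D)$ whose corresponding frequencies lie in $[\rho/24,\rho]$ for all pairs.

Since $j_h(\nu)\ge\nu(h=1)\nu(h=-1)=\frac12\Pr_{m,m'\sim\nu}[h(m)h(m')=-1]$, we get $\E_hj_h(\nu)\ge\rho(\nu)/48$. For the upper bound let $\nu=\mu_i(\xi,u)$. We may assume that its support contains a vertex $m_0\ne o$. Probes of the first kind have $j_h(\nu)=0$. Those of the second kind have $j_h(\nu)\le\nu\{m:h(m)h(m_0)=-1\}$. So $\E_hj_h(\nu)\le\E_{m\sim\nu}\rho(m,m_0)$. This is at most $4\delta$, and it vanishes for all but $D-1$ indices $i$.
\end{proof}

The second family estimates $\|\X\|_F$.

\begin{lemma}\label{lem:sketch}
For $q\in\{1,2\}$ and $\epsilon_0>0$, there are $B=B(\epsilon_0)$ and a multiset $\cZ=-\cZ\subset[-B,B]^J$ of size $O_{\epsilon_0}(D)$ such that, for all $\kappa\in\R^J$,
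\[
\Big|\,\E_{z\in\cZ}|\ip{z}{\kappa}|^q-\big\|\textstyle\sum_j\kappa_j\theta_j\theta_j^\top\big\|_F^q\Big|\le\epsilon_0\|\kappa\|_1^q .
\]
\end{lemma}

\begin{proof}
By homogeneity we may assume $\|\kappa\|_1\le1$. Let $\mathbf G$ have independent standard Gaussian entries, and put $z_j=c_q\theta_j^\top\mathbf G\theta_j$ with $c_1=\sqrt{\pi/2}$ and $c_2=1$. For this distribution of $z$ the two terms are equal. Clipping the entries to $[-B,B]$ changes $\ip{z}{\kappa}$ in $L^2$ by at most the $L^2$ clipping error of one entry. So for large $B$ the first term changes by at most $\epsilon_0/2$. For $k$ independent clipped samples, symmetrization and contraction~\cite{lt} bound the expected uniform deviation over the $\ell_1$ ball by $O(B^q\sqrt{\log(2J)/k})$. Take $k=O_{\epsilon_0}(D)$, fix a good sample, and add its negatives.
\end{proof}

Index the input coordinates by $\cV$, so that $d=|\cV|$. A larger $d$ is handled by padding the inputs with zeros and discarding the unused weights. Identify $\cS^I$ with the parameters $a_i=1$, $v_i=\mu_i$.

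Let $k(m)\in\R^J$ be the $j$-th basis vector at depths $2j-1$ and $2j$, let it be $-I/(4D)$ times that vector at the tips $(T,\pm\theta_j)$, and let $k(o)=0$. Put $\kappa=\frac1I\sum_i\E_{m\sim\mu_i}k(m)$. Then
\[
\X=\sum_j\kappa_j\theta_j\theta_j^\top,\qquad\|\kappa\|_1\le1+\beta/4 .
\]
Define $x_z\in[-B,B]^\cV$ by $x_z(m)=\frac DI\ip{z}{k(m)}$, and let $x_\star$ be the indicator of the vertices that are not tips. On $\cS^I$ the network satisfies
\begin{equation}\label{eq:outputs}
\begin{aligned}
f(\mu;b\one+\sigma x_z)&=b+\sigma\tfrac DI\ip{z}{\kappa}\qquad\text{if }0\le\sigma B\le b,\\
\E_{h\in\cH}\big[f(\mu;h)+f(\mu;\one-h_+)\big]&=1-\tfrac{\delta D}I\,\Gamma,\\
f(\mu;x_\star)&=1-\tfrac DI\,\beta .
\end{aligned}
\end{equation}
We will realize the function
\[
F_q=\E_{z\in\cZ}|\ip{z}{\kappa}|^q+48\eta\,\Gamma+2\eta\,\beta .
\]
It is nonnegative, and it vanishes when every neuron is at the root.

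To pass from $\cS^I$ to all of $\cW$, define a retraction $R:\cW\to\cS^I$. It replaces each neuron $(a,v)$ by $(1,\nu)$, where $\nu$ is $v_+$ with the missing mass $1-\|v_+\|_1$ added at the root. Then $\|v-\nu\|_1\le1-\ip{v}{\one}$. Let $\omega=1-a\ip{v}{\one}_+\ge0$. If $\omega<1$, both $a$ and $\ip{v}{\one}$ are at least $1-\omega$, so $|a\ip{v}{x}_+-\ip{\nu}{x}_+|\le2\omega$ on $[-1,1]^d$. If $\omega\ge1$, this bound is trivial. Averaging over the neurons gives
\begin{equation}\label{eq:retract}
|f(w;x)-f(R(w);x)|\le2\,(1-f(w;\one)).
\end{equation}
If $L\circ R\le L$, then composing descent homotopies with $R$ shows that $\dg(L)\ge\dg(L|_{\cS^I})$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Take $q=1$, $\epsilon_0=\eta$ and $\sigma=\min\{\tau,1-\tau\}/B$. All labels are $+1$. We use the following groups of inputs, with each weight spread uniformly over its group.
\begin{center}
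\begin{tabular}{c|cccc}
inputs & $\tau\one+\sigma x_z$, $z\in\cZ$ & $\tau h$, $h\in\cH$ & $\tau(\one-h_+)$, $h\in\cH$ & $\tau x_\star$\\\hline
weight & $2\tau/\sigma$ & $48\eta/\delta$ & $48\eta/\delta$ & $2\eta$
\end{tabular}
\end{center}
Let $K$ be the sum of these weights. Add the \emph{anchor} input $\tau\one$ with weight $2K/\tau$, and normalize by the total weight $K'$, which depends only on $\tau$. All inputs lie in $[-1,1]^d$, and there are $O(D)$ of them.

The loss on the anchor is $1-f(w;\one)$, which vanishes on $\cS^I$. The loss is $1/\tau$-Lipschitz, so~\eqref{eq:retract} gives $L\circ R\le L$. On the last three groups $f\le\tau$, so the loss is affine there. By~\eqref{eq:outputs} and the symmetry of $\cZ$,
\[
L=\text{const}+\frac{D}{K'I}\,F_1\qquad\text{on }\cS^I .
\]
Lemmas~\ref{lem:hash} and~\ref{lem:sketch} give $F_1\ge\|\X\|_F+\eta(\beta+\gamma)-\eta$ everywhere, and $F_1\le\|\X\|_F+200\eta$ on the test family. By Lemma~\ref{lem:parity}, $\dg(L)\ge0.01D/(K'I)$. Choose $D=\lfloor\min\{I,n,\log d\}/C'\rfloor$, where the absolute constant $C'$ is large enough that $I\ge10^8D$, that $|\cV|\le d$, and that there are at most $n$ inputs. This gives the stated bound.

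Finally, \eqref{eq:retract} and~\eqref{eq:outputs} are averages of statements about single neurons, so they hold for arbitrary mixtures of neurons too. Hence no mixture has smaller risk than the network with all neurons at the root. The duality gap is therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Write $\ell(z)=\ell(z,1)$, and again use only the label $+1$. Take $D=\lfloor10^{-8}I\rfloor$, so that $M=I/D\in[10^8,2\cdot10^8]$ and $\|\kappa\|_1\le M$. Apply Lemma~\ref{lem:sketch} with $q=2$ and $\epsilon_0=\eta/(2\cdot10^8)^2$. For a small $\sigma>0$, put $P=M/(\sigma|\ell'(0)|)$ and use the following groups.
\begin{center}
\begin{tabular}{c|cccc}
inputs & $z_0\one+\sigma x_z$ & $\sigma h$ & $\sigma(\one-h_+)$ & $\sigma x_\star$\\\hline
weight & $2M^2/(\sigma^2\ell''(z_0))$ & $48\eta P/\delta$ & $48\eta P/\delta$ & $2\eta P$
\end{tabular}
\end{center}
On the first group, expand $\ell$ to second order at $z_0$. The linear term cancels because $\cZ=-\cZ$. On the other groups, expand $\ell$ to first order at $0$. By~\eqref{eq:outputs}, the weighted loss on $\cS^I$ is $\text{const}+F_2+o(1)$ as $\sigma\to0$, uniformly in $\mu$ and $I$.

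Fix $\sigma$, depending only on $\ell$, such that this error is at most $\eta$, $\sigma B\le\min\{z_0,1-z_0\}$, and $\ell'(\sigma)<0$. After subtracting the constant, the weighted loss is at least $\|\X\|_F^2+\eta(\beta+\gamma)-2\eta$ everywhere. It is at most $\|\X\|_F^2+200\eta$ on the test family, and at most $\eta$ at the root configuration. So Lemma~\ref{lem:parity} applies with $q=2$.

Add the anchor $\sigma\one$. By convexity, its loss exceeds its constant value on $\cS^I$ by at least $\sigma|\ell'(\sigma)|(1-f(w;\one))$. By~\eqref{eq:retract}, a sufficiently large constant weight on the anchor ensures $L\circ R\le L$. The total weight is bounded in terms of $\ell$, so $\dg(L)\ge c$ after normalization. The number of inputs and $\log|\cV|$ are both $O(I)$.
\end{proof}

\noindent\textbf{General Polytope Constraints.}
Replace each $v_i$ by its vector of preactivations $(\ip{v_i}{x_k})_{k\le n}$, which ranges over a polytope in $\R^n$. Call this linear map on parameters $Q$. Then $L=L'\circ Q$, where $L'$ is the risk of a ReLU network whose inputs are the $n$ basis vectors. Triangulating the image and lifting its vertices gives a continuous right inverse $Q^-$. Given a descent homotopy for $L'$, first move $w$ linearly to $Q^-(Qw)$ at constant loss, and then lift the homotopy by $Q^-$. This proves $\dg(L')\ge\dg(L)$.

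\section{Proof of Theorem~\ref{thm:upper}: Descent Gap of Multi-Branch Neural Networks}

\noindent\textbf{Technique (e): Continuous Shapley--Folkman Lemma.}

\begin{lemma}\label{lem:sf}
Let $\phi_i:\cW_i\to\R^k$ be continuous, and let $\Phi(w)=\frac1I\sum_i\phi_i(w_i)$. Fix a seminorm in which each $\phi_i(\cW_i)$ has diameter at most $\Delta$. If $g$ is continuous, convex and $1$-Lipschitz in this seminorm on the convex hull of the range of $\Phi$, then $\dg(g\circ\Phi)\le(k+1)\Delta/I$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$. A partition of unity gives a finite set $A_i\subset\cW_i$ and a continuous map $\hat\phi_i:\cW_i\to\operatorname{conv}\phi_i(A_i)$ within $\epsilon$ of $\phi_i$.

Consider the cone in $\R^k\times\R^I$ generated by the vectors $(\phi_i(a),e_i)$ for $i\in[I]$ and $a\in A_i$, where $e_i$ is a basis vector. It is a cone over a polytope, so it has a triangulation into simplicial cones spanned by generators. The coordinates in these simplicial cones define continuous functions $\lambda_{i,a}(z,t)\ge0$ on the whole cone, with
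\[
\sum_{i,a}\lambda_{i,a}\phi_i(a)=z,\qquad\sum_a\lambda_{i,a}=t_i .
\]
Suppose that $t$ has $j$ nonzero entries. The generators in use are linearly independent and lie in a space of dimension $k+j$. Each of the $j$ indices uses at least one. Hence at most $k$ indices use more than one generator.

In the first stage, let $t_i(s)=\min\{1,(sI-i+1)_+\}$ for $s\in[0,1]$. Evaluate $\lambda$ at $(\sum_it_i\hat\phi_i(w_i),t)$, and put
\[
w_i(s)=(1-t_i)w_i+\sum_a\lambda_{i,a}\,a\ \in\cW_i .
\]
This is continuous in $(w,s)$, and $w(0)=w$. At most one $t_i$ lies strictly between $0$ and $1$. So for all but $k+1$ indices,
\[
\phi_i(w_i(s))=(1-t_i)\phi_i(w_i)+\sum_a\lambda_{i,a}\phi_i(a).
\]
For the other indices both sides lie in $\operatorname{conv}\phi_i(\cW_i)$, so they differ by at most $\Delta$. Thus $\Phi(w(s))$ stays within $(k+1)\Delta/I+\epsilon$ of $\Phi(w)$.

In the second stage, keep $t=\one$ and move $z$ linearly from $\sum_i\hat\phi_i(w_i)$ to $\sum_i\hat\phi_i(w_i^*)$, where $w^*$ minimizes $g\circ\Phi$. Define the parameters by the same formula. Then $\Phi$ stays within $k\Delta/I+\epsilon$ of the corresponding point of the segment from $\Phi(w)$ to $\Phi(w^*)$. Convexity and the Lipschitz property of $g$ give both inequalities in the definition of the descent gap, with error $(k+1)\Delta/I+\epsilon$. Let $\epsilon\to0$.
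\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\phi_i(w_i)\in\R^{n+1}$ list the $n$ outputs of branch $i$, followed by $h_i(w_i)$. Apply Lemma~\ref{lem:sf} with the seminorm $G\sum_{j\le n}\cP(x_j,y_j)|z_j|+|z_{n+1}|$. If the loss is affine, take $k=1$, let $\phi_i(w_i)=\E_\cP\,\ell(f_i(w_i;x),y)+h_i(w_i)$, and let $g$ be the identity.
\end{proof}

Directly from the definition, $\dg$ is unaffected by additive constants, and
\begin{equation}\label{eq:stable}
|\dg(L)-\dg(L')|\le2\|L-L'\|_\infty .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For~\eqref{eq:relu} we have $\Delta\le2G$, so $\dg^*=O(n/I)$. Also $\dg^*\le2G$, since the risk varies by at most $2G$. For an arbitrary $\cP$, symmetrization and contraction~\cite{lt} give a sample of size $k$ whose empirical risk is, up to an additive constant, uniformly within $O(G\sqrt{\log(2d)/k})$ of $L$. By~\eqref{eq:stable} and Theorem~\ref{thm:upper},
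\[
\dg(L)=O\Big(\frac{Gk}I+G\sqrt{\frac{\log(2d)}k}\Big).
\]
Take $k=\lceil I^{2/3}\log^{1/3}(2d)\rceil$. This proves all the upper bounds. The lower bound in (a) is Theorem~\ref{thm:lower}(i). For (b), apply Theorem~\ref{thm:lower} at the width $I=\lfloor\min\{n,\log d\}/C\rfloor$.
\end{proof}

\section{Proofs of Propositions~\ref{prop:meaning} and~\ref{prop:usual}}

\begin{proof}[Proof of Proposition~\ref{prop:meaning}]
(a) Moving along segments to a minimizer shows that $\dg(g)=0$. The descent gap is invariant under homeomorphisms, so~\eqref{eq:stable} gives the claim.

(b) The stationary points of $L'$ form a nonempty compact set. Let $v$ be their largest value, and let $v'>v$. A projected gradient step with a small step size is continuous in its starting point, and along its segment $L'$ does not exceed its starting value. On the compact set $\{L'\ge v'\}$, which has no stationary points, the step decreases $L'$ by a uniform positive amount. So a fixed number of steps brings every point below $v'$. Hence $\dg(L')\le v-\min L'$, and~\eqref{eq:stable} gives the claim.

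(c) Follow $H$, and then follow $s\mapsto H((1-s)w+sw_0,1)$ for a fixed $w_0\in\cW$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:usual}]
The first claim is Maurey's sampling argument~\cite{pisier}. Draw each branch independently from its mixture. The expected squared $L^2(\cP)$ error of the output is at most $1/I$.

For the second claim, let $u_i\in L^2(\cP)$ be the change in the output of neuron $i$ from $w$ to $w'$, and let $\bar u$ be the average of the $u_i$. The vectors $u_i-\bar u$ sum to zero. They can therefore be ordered greedily so that each has nonpositive inner product with the preceding partial sum. Every partial sum then has squared norm at most $\sum_i\|u_i-\bar u\|^2\le4I$. Move the neurons from $w$ to $w'$ one at a time in this order. The output stays within $(2\sqrt I+2)/I\le4/\sqrt I$, in $L^2(\cP)$, of the segment between $f(w;\cdot)$ and $f(w';\cdot)$. Convexity and the Lipschitz property of $\ell$ complete the proof.
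\end{proof}

\end{document}
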